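# Negative Masses in Decomposable Compositional Models of Belief Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Dempster-Shafer (D-S) theory, the composition of two basic probability assignments (BPAs) can have negative masses. We determine how large this defect can be. Consider decomposable models obtained by composing $n+1$ consistent BPAs on finite frames, where each separator has at most $k\ge2$ states and the cliques are unrestricted. Let $V(n,k)$ be the supremum of the sum of the absolute values of their masses. We prove that $V(n,k)=(3^k-2^k)^n e^{-\Theta(g(n,k))}$ for an explicit function $g$, uniformly in $n$ and $k$. In particular, $V(n,k)=3^{nk}e^{-\Theta(\sqrt{nk})}$ for $n\le k$. For fixed $k$, its order is $(3^k-2^k)^n/n^{k-1}$. The supremum is unchanged if the BPAs must be marginals of a graphical belief model. The defect also appears in the beliefs. After one composition, the supremum of their absolute values is $2^{k-\Theta(\sqrt k)}$ as $k\to\infty$. For fixed $k$, its exponential growth rate in $n$ is exactly $3^k-2^k$.

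## 1. Introduction

A compositional model assembles a joint valuation from overlapping marginals. Jiroušek and Shenoy [8] defined such models in valuation-based systems: two marginals are combined, and the knowledge they share is then removed once. In D-S theory, removal divides commonality functions, and the quotient need not correspond to a BPA [16]. Using an example of Studený reported in [2], they exhibit a conditional with a mass of $-0.5$ and a composition with a mass of $-0.25$. They also prove that certain conditionals of graphical belief models are BPAs [8, Theorem 6].

The literature responds to negative masses in several ways. Kłopotek [11] admits pseudo-belief functions as factors. Kohlas [12] places the quotients in an extension of a separative valuation algebra. The alternative operator of Jiroušek, Vejnarová, and Daniel [9] always yields a BPA, but it is not based on Dempster's rule. Closest to our subject, Jiroušek, Kratochvíl, and Shenoy [6, 7] give conditions under which the two operators agree, and compare compositional with graphical models. We know of no earlier estimate of how large the negative masses can be. If they were always small, the theory of [8] could be extended to arbitrary consistent marginals by rounding the result to a nearby BPA.

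This paper shows that no such extension is possible, and finds the worst case. Let $V(n,k)$ be the supremum of the total absolute mass of a decomposable model with $n$ compositions, consistent BPA marginals, and separators having at most $k$ states. We prove that, for all $n\ge1$ and $k\ge2$,

$$V(n,k)=(3^k-2^k)^n\exp\Big(-\Theta\big(\sqrt{k\min\{k,n\}}+\sqrt{k\min\{k,\ln n\}}\,\ln n\big)\Big),\tag{1}$$

with absolute implied constants. We also give sharp estimates for the beliefs, both for one composition and in the limit of many. For example, one composition can produce a $2\times2$ table of "probabilities" with an entry of $-2^{k-O(\sqrt k)}$.

Three tools come from other fields. Our reduction to stars is a version of Sidorenko's inequality for trees [17]. One upper bound uses Håstad's switching lemma [5], with Razborov's encoding proof [1], applied to the first satisfied term of a formula as in Rossman [14]. The matching construction gives Kingman's normalized stable weights [10] to random sets, and is related to Talagrand's random monotone formulas [18].

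The paper is organized as follows. Section 2 defines the models. Section 3 shows that stars are extremal. Section 4 constructs models with large negative mass, Section 5 gives upper bounds, and Section 6 derives (1). Section 7 treats beliefs. Section 8 summarizes the results and lists some open issues.

## 2. Decomposable Models in D-S Belief Function Theory

In this section, we recall the notions we need from [8, 15, 16]. All frames are finite, and the frame of the empty set of variables has one state.

**Valuations.** A *b-valuation* $\sigma$ for a set of variables $s$ is a real function on the nonempty subsets of the frame $\Omega_s$. It is *normal* if its values add to 1, and it is a BPA if it is also nonnegative. The sets with nonzero mass are called *focal*. We write

$$Q_\sigma(c)=\sum_{A\supseteq c}\sigma(A),\qquad \mathrm{Bel}_\sigma(E)=\sum_{A\subseteq E}\sigma(A),\qquad \mathrm{Pl}_\sigma(E)=\sum_{A\cap E\ne\emptyset}\sigma(A).$$

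The *variation* of $\sigma$ is $\|\sigma\|=\sum_A|\sigma(A)|$. If $\sigma$ is normal, its negative masses add to $-(\|\sigma\|-1)/2$, and $\mathrm{Bel}_\sigma(E)=1-\mathrm{Pl}_\sigma(\Omega_s\setminus E)$.

**Combination.** Let $\delta_A$ assign mass 1 to $A$, and put $\delta_\emptyset=0$. Unnormalized combination $*$ is the bilinear operation given by $\delta_A*\delta_{A'}=\delta_{A\bowtie A'}$, where $A\bowtie A'$ is the intersection of the cylinders over $A$ and $A'$. The following standard facts are checked on the valuations $\delta_A$ and extended by bilinearity.

**Proposition 1.** *The operation $*$ is commutative and associative. If $\rho$ and $\sigma$ are b-valuations for $r$ and $s$, then*

1. $Q_{\rho*\sigma}(c)=Q_\rho(c^{\downarrow r})\,Q_\sigma(c^{\downarrow s})$ *for nonempty* $c$;
2. $(\rho*\sigma)^{\downarrow r}=\rho*\sigma^{\downarrow r\cap s}$;
3. $\|\rho*\sigma\|\le\|\rho\|\,\|\sigma\|$, *with equality if* $r\cap s=\emptyset$.

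**Decomposable Models.** For a BPA $\mu$, let $\mu^-$ be the b-valuation whose commonality is $1/Q_\mu$ where $Q_\mu>0$, and 0 elsewhere.

Suppose the sets of variables $s_0,\dots,s_n$, called *cliques*, have the running intersection property. Thus, for $i\ge1$, the *separator* $v_i=s_i\cap(s_0\cup\dots\cup s_{i-1})$ lies in some $s_{p(i)}$ with $p(i)<i$. Suppose $\tau_i$ is a BPA for $s_i$, and suppose these BPAs are *consistent*, meaning that $\tau_i$ and $\tau_{p(i)}$ have the same marginal $\mu_i$ for $v_i$. Their composition is

$$\tau=\tau_0\triangleright\dots\triangleright\tau_n=\tau_0*\dots*\tau_n*\mu_1^-*\dots*\mu_n^-.\tag{2}$$

Combination with $\mu_i*\mu_i^-$ changes neither $\tau_i$ nor $\tau_{p(i)}$. So Proposition 1 and induction give $\tau^{\downarrow s_i}=\tau_i$ for every $i$. Hence $\tau$ is normal, and it is decomposable in the sense of [8, Section 5].

In [8], each operation is followed by normalization. Since $\tau$ is already normal, the constants cancel whenever they are nonzero, and we take (2) as the definition. Our asymptotic lower bounds use only models in which the whole frame of each separator is focal. In these models, every conditional $\tau_i*\mu_i^-$ is normal as well.

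We call $\tau$ an *$(n,k)$-model* if $|\Omega_{v_i}|\le k$ for all $i$. Taking suprema over all $(n,k)$-models $\tau$ and all events $E$, we define

$$V(n,k)=\sup\|\tau\|,\qquad B(n,k)=\sup|\mathrm{Bel}_\tau(E)|.$$

Throughout, $n\ge1$, $k\ge2$, $\Omega$ is a set of $k$ states, and $M=3^k-2^k$.

**Removal on a Separator.** Suppose $\mu$ is a BPA on $\Omega$ with commonality $Q$, and $I$ is a subset of a focal set. The commonality of $\delta_I*\mu^-$ is $1/Q$ on the nonempty subsets of $I$, and 0 elsewhere. By Möbius inversion, its masses are

$$\lambda(d,I)=\sum_{d\subseteq c\subseteq I}\frac{(-1)^{|c\setminus d|}}{Q(c)}\qquad(\emptyset\ne d\subseteq I).$$

Its variation and its total mass are, respectively,

$$K(I)=\sum_{\emptyset\ne d\subseteq I}|\lambda(d,I)|,\qquad \chi(I)=\sum_{\emptyset\ne c\subseteq I}\frac{(-1)^{|c|+1}}{Q(c)}.$$

For a focal set $C$, let $h(C)=\sum_D\mu(D)K(C\cap D)$. The triangle inequality gives

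$$h(C)\le\sum_{\emptyset\ne d\subseteq c\subseteq C}\ \sum_{D\supseteq c}\frac{\mu(D)}{Q(c)}=3^{|C|}-2^{|C|}\le M.\tag{3}$$

**Example 1.** Let $Z_0,\dots,Z_{n+1}$ have a frame $\Omega$ of three states, and let $X_0,\dots,X_n$ be binary. The BPA $\tau_i$ for $\{Z_i,X_i,Z_{i+1}\}$ gives mass $1/10$ to $\Omega\times\{1\}\times\Omega$ and mass $3/10$ to each singleton $\{(z,0,z)\}$. On every separator, $\chi(\Omega)=3\cdot\frac52-3\cdot10+10=-\frac{25}2$.

The marginal of $\tau$ for $\{X_0,\dots,X_n\}$ is carried by singletons. Its value at $(1,\dots,1)$ is

$$10^{-n-1}\chi(\Omega)^n=\tfrac1{10}\left(-\tfrac54\right)^n.$$

So exponential growth already occurs in a chain of small cliques.

## 3. Extremal Decomposable Models

In this section, we reduce the supremum over all structures and marginals to a supremum over one BPA.

**Stars.** Suppose $\mu$ is a BPA on $\Omega$. Let $Z_1,\dots,Z_n$ have frame $\Omega$, and let the states of $X,Y_1,\dots,Y_n$ be the focal sets of $\mu$. The *star* of $\mu$ is the $(n,k)$-model with $s_0=\{X,Z_1,\dots,Z_n\}$, $s_i=\{Y_i,Z_i\}$, and

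$$\tau_0(\{C\}\times C^n)=\mu(C),\qquad \tau_i(\{D\}\times D)=\mu(D).$$

**Theorem 1.** *We have*

$$V(n,k)=\sup_\mu\sum_C\mu(C)\,h(C)^n,\tag{4}$$

*where $\mu$ ranges over the BPAs on $\Omega$. The value $V(n,k)$ is unchanged if $\tau_0,\dots,\tau_n$ must be marginals of one graphical belief model.*

*Proof:* Expand (2) for the star of $\mu$ over the focal sets $C,D_1,\dots,D_n$. Different choices contribute to different subsets of the joint frame, because the states of $X,Y_1,\dots,Y_n$ record them. Each choice contributes variation $\mu(C)\prod_i\mu(D_i)K(C\cap D_i)$. Thus, the variation of the star is the sum in (4).

Consider the directed graph with edges from $X$ to every other variable. Give $X$ the masses $\mu(C)$ on the singletons $\{C\}$. Give $Y_i$ and $Z_i$ the conditionals that put mass 1 on the relations $Y_i=X$ and $Z_i\in X$, respectively. These have vacuous marginals for $X$, so we have a graphical belief model as defined in [8, Section 7]. Its marginals for $s_0,\dots,s_n$ are those of the star.

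It remains to bound an arbitrary $(n,k)$-model. By adding unused states, we may assume that each separator has $k$ states. Let $K_i$ and $h_i$ correspond to $\mu_i$. Draw independent random sets $A_i$ with laws $\tau_i$. For $i\ge1$, put $C_i=A_{p(i)}^{\downarrow v_i}$ and $D_i=A_i^{\downarrow v_i}$. These two sets are independent, and both have law $\mu_i$.

Combining $\delta_{A_0}*\dots*\delta_{A_n}$ with $\delta_{C_i\cap D_i}$ does not change it. Therefore, by Proposition 1,

$$\|\tau\|\le\mathbb E\prod_{i=1}^nK_i(C_i\cap D_i).\tag{5}$$

Regard $p$ as the parent map of a tree with root 0. Let $n_i$ be the number of proper descendants of $i$. With the product taken over these descendants, define

$$F_i=\mathbb E\Big[\prod_jK_j(C_j\cap D_j)\,\Big|\,A_i\Big],\qquad G_i=\mathbb E\big[K_i(C_i\cap D_i)F_i\mid C_i\big].$$

Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and read $n/0$ as $\infty$. Since $F_i=\prod_{p(j)=i}G_j$, Hölder's inequality gives

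$$\|F_i\|_{n/n_i}\le\prod_{p(j)=i}\|G_j\|_{n/(n_j+1)}.\tag{6}$$

We claim that, for $i\ge1$,

$$\|G_i\|_{n/(n_i+1)}\le\|h_i(C_i)\|_n\,\|F_i\|_{n/n_i}.\tag{7}$$

If $n_i=0$, then $F_i=1$ and $G_i=h_i(C_i)$. Otherwise, by scaling, assume $F_i=U^{n_i/n}$ with $\mathbb EU=1$. By duality, the left side of (7) equals

$$\mathbb E\big[K_i(C_i\cap D_i)\,U^{n_i/n}\,W^{(n-1-n_i)/n}\big]$$

for some function $W\ge0$ of $C_i$ with $\mathbb EW=1$. Put $\alpha=n_i/(n-1)$. The weighted arithmetic-geometric mean inequality bounds the product of the two powers by $\alpha U^{1-1/n}+(1-\alpha)W^{1-1/n}$. So the expectation is at most

$$\alpha\,\mathbb E[h_i(D_i)U^{1-1/n}]+(1-\alpha)\,\mathbb E[h_i(C_i)W^{1-1/n}]\le\|h_i(C_i)\|_n,$$

again by Hölder's inequality. This proves (7).

The right side of (5) is $\|F_0\|_1$. Applying (6) and (7) from the leaves to the root bounds it by $\prod_i\|h_i(C_i)\|_n$, which is at most the right side of (4). □

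Theorem 1 shows that the additional hypotheses of [8, Theorem 6] cannot simply be dropped. Knowing only that the marginals come from a graphical belief model does not improve the worst case at all.

## 4. Models with Large Negative Mass

By (4), $V(n,k)\ge\mu(\Omega)h(\Omega)^n$ whenever $\mu(\Omega)>0$. In this section, we make $h(\Omega)$ large without making $\mu(\Omega)$ too small.

**Correlation with Parity.** Suppose $\mu(\Omega)>0$, suppose $\varphi$ is a complex function on the focal sets with $|\varphi|\le1$, and suppose $\nu$ is a probability distribution on the nonempty subsets of $\Omega$. Define

$$\bar\varphi(c)=\sum_{D\supseteq c}\frac{\mu(D)\varphi(D)}{Q(c)},\qquad \mathrm{cor}_\nu(\mu,\varphi)=\sum_c\nu(c)(-1)^{|c|}\bar\varphi(c).$$

For the distribution $\nu_*(c)=(2^{|c|}-1)/M$, exchanging the order of summation gives

$$h(\Omega)\ge\Big|\sum_D\mu(D)\varphi(D)\sum_{\emptyset\ne d\subseteq D}(-1)^{|d|}\lambda(d,D)\Big|=M\,|\mathrm{cor}_{\nu_*}(\mu,\varphi)|.\tag{8}$$

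So we need a BPA for which a random focal superset of $c$ reveals something about the parity of $|c|$. Our first construction encodes the parity in the size of that superset's mass.

**Theorem 2.** *Suppose $\theta>0$, and let $\eta=e^{-8/\theta}$. For every $\nu$, there exist $\mu$ and $\varphi$ such that*

$$|\mathrm{cor}_\nu(\mu,\varphi)|\ge\eta/2\qquad\text{and}\qquad\mu(\Omega)\ge e^{-2\theta k}\eta^4/48^2.$$

*Proof:* Let $\Pi=\{t_1,t_2,\dots\}$ be a Poisson process of rate 1 on $(0,\infty)$. The sum $S=\sum_jt_j^{-2}$ is almost surely finite and positive. We use the Laplace functional and the Mecke formula [13]. For $f\ge0$ and integrable $F$, these state that

$$\mathbb Ee^{-\sum_jf(t_j)}=e^{-\int(1-e^{-f(t)})dt},\qquad\mathbb E\sum_jF(t_j,\Pi)=\int\mathbb EF(t,\Pi\cup\{t\})\,dt.$$

The first gives $\mathbb Ee^{-uS}=e^{-\sqrt{\pi u}}$ for $u>0$.

Put $\omega=\pi/\theta$ and $L=\mathbb E\big[S^{-1}\sum_jt_j^{-2+\mathrm i\omega}\big]$. Writing $S^{-1}=\int_0^\infty e^{-uS}du$ and using the Mecke formula, we get the absolutely convergent integrals

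$$\begin{aligned}L&=\int_0^\infty\!\!\int_0^\infty t^{-2+\mathrm i\omega}e^{-u/t^2}e^{-\sqrt{\pi u}}\,dt\,du\\&=\tfrac12\,\Gamma\big(\tfrac{1-\mathrm i\omega}2\big)\int_0^\infty u^{(-1+\mathrm i\omega)/2}e^{-\sqrt{\pi u}}\,du=\pi^{-(1+\mathrm i\omega)/2}\,\Gamma\big(\tfrac{1-\mathrm i\omega}2\big)\,\Gamma(1+\mathrm i\omega).\end{aligned}$$

The identities $|\Gamma(\frac12+\mathrm iy)|^2=\pi/\cosh\pi y$ and $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh\pi y$ now give

$$|L|^2=\frac{\pi\omega}{\cosh(\pi\omega/2)\sinh(\pi\omega)}\ge e^{-3\pi\omega/2}\ge\eta^2.$$

Independently mark each point $t_j$ with a set $D_j\subseteq\Omega$ that contains each state independently with probability $e^{-\theta}$. For nonempty $D$, put

$$S_D=\sum_{D_j=D}t_j^{-2},\qquad\mu(D)=\frac{S_D}{\sum_{D'\ne\emptyset}S_{D'}},\qquad\varphi(D)=\frac1{S_D}\sum_{D_j=D}t_j^{-2+\mathrm i\omega}.$$

Then $|\varphi|\le1$, and for nonempty $c$,

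$$\bar\varphi(c)=\sum_{D_j\supseteq c}t_j^{-2+\mathrm i\omega}\Big/\sum_{D_j\supseteq c}t_j^{-2}.$$

The points with $D_j\supseteq c$ form a Poisson process of rate $e^{-\theta|c|}$, which has the law of $e^{\theta|c|}\Pi$. Hence

$$\mathbb E\bar\varphi(c)=e^{\mathrm i\omega\theta|c|}L=(-1)^{|c|}L,$$

and so $\mathbb E\,\mathrm{cor}_\nu=L$. Since $|\mathrm{cor}_\nu|\le1$, the event $|\mathrm{cor}_\nu|\ge\eta/2$ has probability greater than $\eta/2$.

Markov's inequality, applied to $1-e^{-S/x}$ and to $e^{-S/y}$, gives

$$\Pr(S>x)\le\frac{\sqrt{\pi/x}}{1-e^{-1}}\le\frac3{\sqrt x},\qquad\Pr(S<y)\le e^{1-\sqrt{\pi/y}}\le\sqrt y.$$

Also, $S_\Omega$ has the law of $e^{-2\theta k}S$. Thus, each of the events $S>(12/\eta)^2$ and $S_\Omega<e^{-2\theta k}(\eta/4)^2$ has probability at most $\eta/4$. Some outcome avoids both and has $|\mathrm{cor}_\nu|\ge\eta/2$. Since $\mu(\Omega)\ge S_\Omega/S$, this outcome has both required properties. □

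When there are many compositions, we need a correlation close to 1. Our second construction makes $c$ itself the most likely focal superset of $c$.

**Theorem 3.** *Let $t=\sqrt{k\ln(8n)}$. Then*

$$V(n,k)\ge M^n\,2^{-k-1}(16nk)^{-\min\{k-1,\,2t+1\}}.$$

*Proof:* Let $W$ consist of $k$ and the integers $j\in[1,k]$ with $|j-2k/3|\le t$. Let $\psi(j)$ be the number of elements of $W$ smaller than $j$, and put $\varepsilon=1/(16nk)$. Take $\mu(D)$ proportional to $\varepsilon^{\psi(|D|)}$ if $|D|\in W$, and 0 otherwise. Then $\mu(\Omega)\ge2^{-k}\varepsilon^{|W|-1}$, and $|W|-1\le\min\{k-1,2t+1\}$.

Suppose $|c|\in W$. At most $k^i$ focal supersets $D$ of $c$ have $\psi(|D|)=\psi(|c|)+i$. Therefore

$$\frac{Q(c)-\mu(c)}{\mu(c)}\le\sum_{i\ge1}(k\varepsilon)^i\le\frac1{8n}.$$

With $\varphi(D)=(-1)^{|D|}$, it follows that $(-1)^{|c|}\bar\varphi(c)\ge1-1/(4n)$.

Since $\nu_*(c)\le2\cdot2^{|c|}/3^k$, Hoeffding's inequality shows that the sets with $|c|\notin W$ have $\nu_*$-probability at most $4e^{-2t^2/k}\le1/(8n)$. Hence $\mathrm{cor}_{\nu_*}\ge1-1/(2n)$. By (8), $h(\Omega)^n\ge M^n/2$, so the star of $\mu$ has the required variation. □

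## 5. Upper Bounds on Negative Mass

In this section, we prove two bounds that match the two constructions. The first needs a form of the switching lemma [1, 5, 14]. The monotone case has a short proof, which we include.

**Proposition 2.** *Suppose $w\ge1$ is an integer, and $D_1,D_2,\dots$ is a finite or infinite list of subsets of $\Omega$, each omitting at most $w$ states. Let $J(c)$ be the least $j$ with $c\subseteq D_j$, or $\infty$ if there is none. If $d\subseteq C\subseteq\Omega$, where $d$ may be empty, and $m=|C\setminus d|$, then*

$$\sum_{j\le\infty}\Big|\sum_{d\subseteq c\subseteq C,\ J(c)=j}(-1)^{|c|}\Big|\le2^{1+m(1-1/(4w))}.$$

*Proof:* Let $\ell=\lfloor m/(4w)\rfloor$. It suffices to prove the bound $2^{m-\ell}$, which is trivial if $\ell=0$. Order the states, and fix $R\subseteq C\setminus d$ with $|R|=\ell$.

Given $c$, start with $b=c\setminus R$ and $U=R$. As long as $J(b)<\infty$ and $U\not\subseteq D_{J(b)}$, take the least $z\in U\setminus D_{J(b)}$, delete it from $U$, and add it to $b$ if $z\in c$. We say that $c$ *exhausts* $R$ if this procedure ends with $U=\emptyset$.

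Suppose it ends with $U\ne\emptyset$. The sets that produce the same run are exactly those between $b$ and $b\cup U$. The function $J$ is constant on them, and their signs cancel. So the sum to be bounded is at most the number of sets $c$ that exhaust $R$.

An exhausting pair $(R,c)$ can be recovered from the initial set $c\setminus R$ and a record of the $\ell$ steps. For each step, it suffices to record the position of $z$ in $\Omega\setminus D_{J(b)}$ and whether $z\in c$. Hence there are at most $2^m(2w)^\ell$ such pairs. For some $R$, the number of exhausting sets is therefore at most

$$2^m(2w)^\ell\Big/\binom m\ell\le2^m(2w\ell/m)^\ell\le2^{m-\ell}.\qquad\square$$

**Theorem 4.** *For every integer $w\ge1$,*

$$V(n,k)\le3^{nk}\Big[\big(2e^{-k/(12w)}\big)^n+2n\,3^{-w-1}\Big].$$

*Proof:* Fix $\mu$. Call a focal set *large* if it omits at most $w$ states, and *small* otherwise. Write $Q=Q_1+Q_0$ for the contributions of the large and the small sets, respectively.

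For nonempty $c$ with $Q(c)>0$, let $P(\cdot\mid c)$ be $\mu$ conditioned on containing $c$. Let $P_1(\cdot\mid c)$ be $\mu$ conditioned on being large and containing $c$, or zero if $Q_1(c)=0$. Then

$$\sum_D|P(D\mid c)-P_1(D\mid c)|\le2Q_0(c)/Q(c).\tag{9}$$

For every focal set $C$,

$$h(C)=\sum_{\emptyset\ne d\subseteq C}\ \sum_D\Big|\sum_{d\subseteq c\subseteq C}(-1)^{|c|}P(D\mid c)\Big|.\tag{10}$$

Draw $D_1,D_2,\dots$ independently from $\mu$ conditioned on being large. If there is no large set, use the empty list. Then $P_1(D\mid c)$ is the probability that $J(c)<\infty$ and $D_{J(c)}=D$.

If we replace $P$ by $P_1$ in (10), the triangle inequality bounds the sum over $D$ by the expectation of the sum in Proposition 2. After summation over $d$, the result is at most

$$2\big(1+2^{1-1/(4w)}\big)^k\le2\big(3-\tfrac1{4w}\big)^k\le\Lambda,\qquad\text{where }\Lambda=2\cdot3^ke^{-k/(12w)}.$$

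By (9), $h(C)\le\Lambda+2\xi(C)$, where $\xi(C)=\sum_{\emptyset\ne c\subseteq C}2^{|c|}Q_0(c)/Q(c)$. Moreover,

$$\sum_C\mu(C)\xi(C)=\sum_{c\ne\emptyset}2^{|c|}Q_0(c)\le\sum_{D\text{ small}}\mu(D)3^{|D|}\le3^{k-w-1}.$$

Since $h\le3^k$, the mean value theorem gives $h^n\le\Lambda^n+2n\,3^{k(n-1)}\xi$. The result follows from (4). □

The second bound uses a different fact. If $h(\Omega)$ is close to $M$, then $Q$ must fall steeply along most chains of sets, and this makes $\mu(\Omega)$ small.

**Theorem 5.** *Let $b_j=\binom{k-1}j2^j/3^k$. Then*

$$\frac{V(n,k)}{M^n}\le3^{-n}+\prod_{j=1}^{k-1}\min\Big\{1,\frac1{nb_j}\Big\}.$$

*Proof:* By (3), $h(C)\le M/3$ for $C\ne\Omega$. These sets contribute at most $M^n3^{-n}$ to (4). It remains to bound $\mu(\Omega)h(\Omega)^n$ when $\mu(\Omega)>0$.

Fix a state $z$. If $z\in D\setminus d$, pair each $c$ with $c\cup\{z\}$ in the sum defining $\lambda(d,D)$. Since $1/Q$ is increasing,

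$$|\lambda(d,D)|\le\sum_{d\subseteq c\subseteq D}\frac1{Q(c)}-2\sum_{d\subseteq c\subseteq D\setminus\{z\}}\frac1{Q(c)}.$$

Using this saving in (3), we get

$$h(\Omega)\le M-2\sum_{\emptyset\ne c\subseteq\Omega\setminus\{z\}}(2^{|c|}-1)\frac{Q(c\cup\{z\})}{Q(c)}.$$

Let $q_j\le1$ be the mean of $Q(c\cup\{z\})/Q(c)$ over all pairs with $|c|=j$ and $z\notin c$. Averaging over $z$, and using $2(2^j-1)\ge2^j$ and $M\le3^k$, gives $h(\Omega)/M\le1-\sum_jb_jq_j$.

For every chain $c_1\subset\dots\subset c_k=\Omega$ with $|c_j|=j$, we have $\mu(\Omega)\le\prod_jQ(c_{j+1})/Q(c_j)$. Take logarithms and average over all such chains. Jensen's inequality gives $\mu(\Omega)\le\prod_jq_j$. Therefore

$$\mu(\Omega)\big(h(\Omega)/M\big)^n\le\prod_{j=1}^{k-1}q_je^{-nb_jq_j}\le\prod_{j=1}^{k-1}\min\Big\{1,\frac1{nb_j}\Big\}.\qquad\square$$

## 6. The Worst-Case Variation

We can now prove the estimate announced in the introduction.

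**Theorem 6.** *The following statements hold.*

1. Uniform estimate: *Equation (1) holds for all $n\ge1$ and $k\ge2$, with absolute implied constants.*
2. Large separators: *For $n\le k$, $V(n,k)=3^{nk}e^{-\Theta(\sqrt{nk})}$, with absolute implied constants.*
3. Fixed separators: *$V(n,k)=\Theta(M^n/n^{k-1})$, with implied constants depending only on $k$.*

*Proof:* Statement 3 follows directly from Theorems 3 and 5. For the other two, put

$$\Delta(n,k)=\ln\frac{M^n}{V(n,k)},\qquad g_1=\sqrt{k\min\{k,n\}},\qquad g_2=\sqrt{k\min\{k,\ln n\}}\,\ln n.$$

By (3) and (4), $\Delta(n,k)$ is nondecreasing in $n$. By (4) and Jensen's inequality, $\Delta(n,k)\le n\Delta(1,k)$. We will also use the estimates

$$g_2=O(g_1)\quad\text{if }n<k^{15},\qquad M^n\le3^{nk}\le9M^n\quad\text{if }n\le k.\tag{11}$$

The first holds because $\ln n\le15\ln\min\{k,n\}$ in that range. The second holds because $(1-(2/3)^k)^k\ge1-k(2/3)^k\ge1/9$.

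*Upper bound on $\Delta$.* If $n\le k$, apply Theorem 2 with $\nu=\nu_*$ and $\theta=\sqrt{n/k}$. By (4) and (8),

$$\Delta(n,k)\le2\theta k+8(n+4)/\theta+n\ln2+2\ln48=O(\sqrt{nk}).$$

If $n>k$, Theorem 3 gives $\Delta(n,k)=O(k+g_2)$. In both cases, $\Delta=O(g_1+g_2)$.

*Lower bound by $g_2$.* Suppose $n\ge k^{15}$. Put $m=k-1$ and $t=\lceil\sqrt{m\min\{m,\ln n\}}/8\rceil$. Notice that $3b_j$ is the probability of $j$ under the binomial law with parameters $m$ and $2/3$.

By the method of types [3, Section 11.1], this probability is at least $e^{-m\,\mathrm{KL}}/(m+1)$, where KL is the divergence of the Bernoulli law with parameter $j/m$ from that with parameter $2/3$. Bounding KL by the chi-square divergence gives

$$b_j\ge\frac1{3k}\exp\Big(-\frac{9(j-2m/3)^2}{2m}\Big).$$

Consider the $t$ consecutive integers $j$ ending at $\lceil2m/3\rceil$. They lie in $[1,m]$ and satisfy $|j-2m/3|\le\max\{2/3,\sqrt{m\ln n}/8\}$. For each of them,

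$$b_j\ge(3e^2k)^{-1}n^{-9/128}\ge n^{-1/2}.$$

Since $t\le k\le\sqrt n$, Theorem 5 gives $e^{-\Delta}\le3^{-n}+n^{-t/2}\le n^{-t/4}$. Hence $\Delta\ge g_2/64$. In particular, $\Delta(1,k)\ge k^{-15}\Delta(k^{15},k)>0$ for every $k$.

*Lower bound by $g_1$.* Suppose $n\le k$, and put $N=\sqrt{nk}\ge n$. For $N\ge24$, apply Theorem 4 with $w=\lfloor N/24\rfloor$. With (11), it gives

$$e^{-\Delta}\le9\big(2^ne^{-2N}+2N\,3^{-N/24}\big).$$

This is at most $e^{-N/24}$ once $N$ exceeds an absolute constant. For the finitely many remaining pairs, $\Delta(n,k)\ge\Delta(1,k)>0$. So $\Delta$ is at least a constant multiple of $g_1$ for $n\le k$. Monotonicity in $n$ extends this to $n>k$.

The two lower bounds and the first part of (11) complete the proof of Statement 1. Statement 2 follows from Statement 1 and (11). □

## 7. Beliefs in Decomposable Models

One might hope that the positive and negative masses cancel when the belief of an event is computed. In this section, we show that for one composition, cancellation lowers the base of the exponential from 3 to 2. For many compositions, it does not lower the worst-case growth rate.

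**Theorem 7.** *As $k\to\infty$, $B(1,k)=2^{k-\Theta(\sqrt k)}$. Moreover, there are consistent BPAs for $\{X,Z\}$ and $\{Y,Z\}$, with $X,Y$ binary and $|\Omega_Z|=k$, such that the marginal of their composition for $\{X,Y\}$ is carried by singletons and has a mass of at most $-2^{k-O(\sqrt k)}$.*

*Proof:* Apply Theorem 2 with uniform $\nu$ and $\theta=1/\sqrt k$. Then $\mu(\Omega)\ge2^{-O(\sqrt k)}$. The quantity $H=\sum_D\mu(D)|\chi(D)|$ satisfies

$$H\ge\Big|\sum_D\mu(D)\varphi(D)\chi(D)\Big|=(2^k-1)\,|\mathrm{cor}_\nu(\mu,\varphi)|\ge2^{k-O(\sqrt k)}.$$

On the other hand, $\sum_D\mu(D)\chi(D)=\sum_{c\ne\emptyset}(-1)^{|c|+1}=1$.

Let $x_C\in\{0,1\}$ indicate whether $C=\Omega$, and let $y_D\in\{0,1\}$ indicate whether $\chi(D)<0$. Put $\tau_0(\{x_C\}\times C)=\mu(C)$ and $\tau_1(\{y_D\}\times D)=\mu(D)$. The marginal of $\tau_0\triangleright\tau_1$ for $\{X,Y\}$ is

$$\sum_{C,D}\mu(C)\mu(D)\chi(C\cap D)\,\delta_{\{(x_C,y_D)\}}.$$

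Its mass at $(1,1)$ is $\mu(\Omega)(1-H)/2\le-2^{k-O(\sqrt k)}$. This mass is the belief of the event $X=Y=1$, so the lower bound follows.

For the upper bound, consider any $(1,k)$-model, with separator $v$ and separator marginal $\mu$, and any event $E$. The value $\mathrm{Pl}_\tau(E)$ is the total mass of $\delta_E*\tau$. By Proposition 1,

$$\mathrm{Pl}_\tau(E)=\sum_{A,A'}\tau_0(A)\tau_1(A')\chi(I_{A,A'}),\qquad I_{A,A'}=\big(E\cap(A\bowtie A')\big)^{\downarrow v}.$$

For a positive integer $T$, substitute

$$\frac1Q=\sum_{j=0}^{T-1}(1-Q)^j+\frac{(1-Q)^T}Q$$

in the definition of $\chi$. The pairs with $c\subseteq I_{A,A'}$ have total weight at most $Q(c)^2$. So the last term contributes at most $\sum_cQ(c)(1-Q(c))^T\le2^k/T$ in absolute value.

Next, $(1-Q(c))^j$ is the probability that none of $j$ independent samples from $\mu$ contains $c$. Deleting the samples that omit more than $w$ states changes this event for at most $T2^{k-w}$ sets $c$. Apply Proposition 2 to the remaining list, with $d=\emptyset$ and $C=I$, and keep only the class $J(c)=\infty$. Allowing 1 for the empty set, we obtain, for every $I$ and every $j<T$,

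$$\Big|\sum_{\emptyset\ne c\subseteq I}(-1)^{|c|}(1-Q(c))^j\Big|\le T2^{k-w}+2^{1+k-k/(4w)}+1.$$

Thus

$$|\mathrm{Pl}_\tau(E)|\le2^k/T+T\big(T2^{k-w}+2^{1+k-k/(4w)}+1\big).$$

With $w=\lceil\sqrt k\rceil$ and $T=\lceil2^{\sqrt k/8}\rceil$, this is $O(2^{k-\sqrt k/8})$. Taking complements gives the same bound for beliefs. □

**Theorem 8.** *For every fixed $k\ge2$, $\lim_{n\to\infty}B(n,k)^{1/n}=3^k-2^k$.*

*Proof:* We have $B(n,k)\le V(n,k)\le M^n$. For the converse, we show that the variation of any model becomes visible in the beliefs of its independent copies.

Let $\sigma$ be an $(n_0,k)$-model with joint frame $\Xi$, and let $0<\varepsilon<1$. Choose positive numbers $a(x)$, $x\in\Xi$, that are algebraically independent over $\mathbb Q$ and add to less than 1. Put $a(A)=\sum_{x\in A}a(x)$. Distinct nonempty sets give non-proportional linear forms. By unique factorization of polynomials, the numbers $\ln a(A)$ are therefore linearly independent over $\mathbb Q$.

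Kronecker's theorem [4, Chapter XXIII] says that in this case the vectors $(a(A)^{\mathrm i\omega})_A$, $\omega\in\mathbb R$, are dense in the torus. So the function $f(\zeta)=\sum_A\sigma(A)a(A)^\zeta$ satisfies

$$|f(\zeta)|>(1-\varepsilon)\|\sigma\|$$

at some purely imaginary point. By continuity, we can fix such a $\zeta$ with real part $\gamma\in(0,1)$.

Let $\sigma_N$ be the combination of $N$ copies of $\sigma$ on disjoint sets of variables, and let $P_N=\max_E|\mathrm{Pl}_{\sigma_N}(E)|$. For $u>0$, form a random event $E_u\subseteq\Xi^N$ by including each $(x_1,\dots,x_N)$ independently with probability $1-\exp(-u\prod_la(x_l))$. Then

$$\mathbb E\,\mathrm{Pl}_{\sigma_N}(E_u)=\sum_{A_1,\dots,A_N}\Big(1-e^{-u\prod_la(A_l)}\Big)\prod_l\sigma(A_l).$$

Since $\Pr(E_u\ne\emptyset)\le u$, this has absolute value at most $P_N\min\{1,u\}$. Multiply by $u^{-\zeta-1}$ and integrate, using

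$$\int_0^\infty(1-e^{-ub})u^{-\zeta-1}du=b^\zeta\,\Gamma(1-\zeta)/\zeta\qquad(b>0).$$

We get

$$|f(\zeta)|^N\,\Big|\frac{\Gamma(1-\zeta)}\zeta\Big|\le P_N\Big(\frac1\gamma+\frac1{1-\gamma}\Big).$$

As $\varepsilon$ is arbitrary, $\liminf_NP_N^{1/N}\ge\|\sigma\|$.

Joining the copies by empty separators shows that $\sigma_N$ is an $(N(n_0+1)-1,\,k)$-model. It has a belief of absolute value at least $\max\{1,P_N-1\}$. Also, $B(n,k)$ is nondecreasing in $n$, because we may append a clique on a new variable. Therefore

$$\liminf_nB(n,k)^{1/n}\ge\|\sigma\|^{1/(n_0+1)}.$$

Taking for $\sigma$ the stars of Theorem 3 and letting $n_0\to\infty$, the right side tends to $M$. □

## 8. Summary and Conclusions

We have measured how far the composition of consistent BPAs along a junction tree can be from a BPA. Stars are extremal for the variation, and their marginals come from graphical belief models. With separators of at most $k$ states, both the worst-case variation and the worst-case beliefs grow at the rate $3^k-2^k$ per composition. For the variation, we have also found the logarithm of the correction factor up to absolute constants, for all $n$ and $k$.

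Every BPA has variation 1 and beliefs in $[0,1]$. So any rule that replaces a composed model by a BPA must, in the worst case, change it by exponentially large amounts. This is so even for binary separators, where the rate is 5.

Some issues remain open. First, we have not found the constants in the exponents of Theorems 6 and 7. Second, the stars have one large clique. Linking $n$ independent two-clique stars end to end, by merging the last clique of each with the first clique of the next, gives a chain with at most four variables per clique and variation $(3^ke^{-O(\sqrt k)})^n$. We have not determined the exact growth rate for chains, or for junction trees of bounded degree.
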